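# Seedless Extractors for Online-Samplable Block Sources from Deterministic Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** No function extracts an unbiased bit from every block source. Mahloujifar and Mahmoody [18] turned this classical fact into an efficient attack, in which the attacker samples blocks online and evaluates the function under attack. They asked what an attacker can do when it cannot afford that evaluation.

We study this question for attackers that generate *every* block themselves. Each block must have some min-entropy given the attacker's current state, but its entropy rate may be tiny. Our main result is an unconditional Goldreich–Levin theorem for such randomness. We construct a function of a secret $H$ and $O(\log\kappa)$ blocks, all of length at most $\kappa$. Any sampler that biases this function by $\varepsilon=1/\mathrm{poly}(\kappa)$, while keeping $C\log(1/\varepsilon)$ bits of min-entropy per block, can be rewound to list-decode $H$. The decoder needs no nondeterminism and adds only polylogarithmic depth.

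Two polynomial-time seedless extractors follow. If $\mathsf E$ requires exponential-size deterministic circuits, we obtain inverse-polynomial error for online samplers of any fixed polynomial size, with $O(\log\kappa)$ bits of min-entropy per block. If there are functions that low-depth circuits compute on only a negligible fraction of inputs, we obtain negligible error for online samplers of bounded total depth and arbitrary polynomial size, with $\omega(\log\kappa)$ bits per block. An assumption of the second kind is also necessary.

## 1 Introduction

A *block source* is a sequence of strings in which each string is somewhat unpredictable given the earlier ones. Santha and Vazirani [22] and Chor and Goldreich [10] proved that deterministic extraction from such sources is impossible, even when each block lacks only one bit of min-entropy.

One might hope that the sources behind this impossibility are too complex to arise. Austrin et al. [2] and Mahloujifar and Mahmoody [18] showed otherwise. Their *$p$-tampering* viruses control each bit or block with probability $p$ and bias any balanced efficient Boolean function by $\Omega(p)$. The virus of [18] produces a block source of almost full entropy, and it needs just one evaluation of the function per tampered block. Section 6 of [18] asks about viruses whose resources do not allow even that.

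**Online block samplers.** We consider a much stronger attacker than a $p$-tampering virus. There is no honest distribution and there are no untampered blocks. The attacker is a stateful randomized process that emits one block at a time. It is subject to a resource bound, and the next block must have min-entropy $k$ given its current state. For example, it may place $\lg^2\kappa$ bits of entropy in a block of $\kappa$ bits, in a manner that depends on everything it has done so far.

**What was known.** Extractors for samplable distributions, introduced by Trevisan and Vadhan [27], apply to these sources when the sampler has fixed polynomial size. The strongest ones with small error are due to Ball, Chattopadhyay, Gurumukhani, Shaltiel and Zhao [3], following [5]. They assume that $\mathsf E$ is hard for *nondeterministic* circuits when the min-entropy is $\kappa^{\Omega(1)}$, and for circuits with $\Sigma_2$ gates when it is polylogarithmic. Their error is inverse-polynomial. Oh and Shaltiel [20] use a new assumption about deterministic circuits and obtain one bit with constant error.

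We show that for online block samplers, ordinary hardness of computing a function is enough.

### 1.1 Our Results

Our main theorem makes no hardness assumption.

**Theorem 1 (Informal).** *There is a polynomial-time function $\mathsf{Core}(H,x_1,\dots,x_t)$, with $t=O(\log\kappa)$ and arguments of length at most $\kappa$, such that the following holds for every constant $c\ge2$, all large $\kappa$, and $\varepsilon=\kappa^{-c}$. Suppose that an online sampler has min-entropy $C\lg(1/\varepsilon)$ per block given its state, where $C$ is a universal constant. If it biases or predicts $\mathsf{Core}(H,\overline X)$ with advantage above $\varepsilon$, then rewinding it yields a list of $\mathrm{poly}(1/\varepsilon)$ strings that contains $H$ with probability at least $1/2$. The decoder's depth exceeds the sampler's by $\mathrm{polylog}(\kappa)$.*

The formal statement is Theorem 4. The theorem of Goldreich and Levin [13] has the same form, with uniform $\overline X$ and the inner product. The inner product fails here, since a source supported on a small subspace makes it constant for exponentially many $H$.

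**Samplers of bounded size.** Our first extractor uses the assumption under which Impagliazzo and Wigderson [15] proved $\mathsf{BPP}=\mathsf P$.

**Theorem 2 (Informal).** *Suppose that $\mathsf E$ requires exponential-size deterministic circuits. For every $c$ there is a polynomial-time extractor with error $\kappa^{-c}$ for online samplers of size $\kappa^c$. It reads $O(\log\kappa)$ blocks of $\kappa$ bits and needs $O(\log \kappa)$ bits of min-entropy in each, given the state.*

Under the same assumption, we extract from every $\kappa$-bit source of min-entropy $\kappa-\kappa/O(\log\kappa)$ that can be sampled bit by bit in size $\kappa^c$. See Theorem 6 and Corollary 1.

**Samplers of bounded depth.** Cryptographic applications call for negligible error. We achieve it when the sampler has bounded parallel time and any polynomial amount of hardware. Call a polynomial-time function *$D$-sequential* if polynomial-size circuits of depth $D$ compute it on only a negligible fraction of inputs.

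**Theorem 3 (Informal).** *The following are equivalent.*

1. *For every $c$ there is a $\kappa^c$-sequential function on at most $\kappa$ input bits.*
2. *For every $c$ there is a polynomial-time extractor on $\kappa$ blocks of $\kappa$ bits that has negligible error for every polynomial-size online sampler with total depth $\kappa^c$ and min-entropy $\lg^2\kappa$ per block given its state.*

See Theorems 7 and 8. By reading more blocks, both extractors can output polynomially many bits and tolerate inverse-polynomial min-entropy per block (Remark 1 and Proposition 1).

**Attackers that choose where to tamper.** Theorem 9 treats an online attacker that sees $n$ long uniform blocks and chooses which ones to replace. Given a sequential function, a depth-bounded attacker achieves negligible bias even with $n/O(\log\kappa)$ replacements. An attacker that can evaluate the function needs only $O(\sqrt n)$ replacements to force a balanced outcome with probability $0.99$ [12].

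**Scope.** The size or depth bound is fixed before the extractor, and the extractor exceeds it. The attack of [18] makes this unavoidable. Entropy is measured given the sampler's whole state, so a sampler that chooses all its blocks in advance is not covered. The extractors of [3,5,20,27] do cover such samplers. Our gain over them lies in the assumption and, for bounded depth, in the error.

### 1.2 Ideas Behind Our Construction

**Seeds give keys, and keys give seeds.** At any state of the sampler, nearly every short hash key extracts from the next block. The exceptional keys can be found by rewinding. Now derive a key from $H$ by reading an encoding of $H$ at a random position, which we call the *seed*. If this key is often exceptional, then the sets of exceptional keys form a noisy codeword from which $H$ can be decoded.

So unless $H$ can be decoded, a random seed gives a good key. A good key in turn extracts a new random seed. The difficulty is to obtain the first one.

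**Many candidates.** We begin by trying polynomially many public keys. On every run at least one of them is good, although we cannot tell which. We then merge the candidates in pairs along a binary tree.

**Merging two keys.** Suppose that one of the keys $A,B$ is good and the other is arbitrary. We shorten $B$, read two consecutive blocks $x,x'$, and compute
$$\mathsf{Hash}_A(x)\oplus\mathsf{Hash}_B(x').$$
If $B$ is good, the second term is nearly uniform given the entire past, which includes the first term. For $A$, we define goodness to mean that the sum is nearly uniform for *every* $B$. Most $A$ qualify because $B$ is short, and the decoder can check the condition by enumeration.

The merged output serves as a seed for reading a new key from $H$. This restores the key to full length, so nothing deteriorates along the tree.

**One function for all errors.** Longer keys give smaller error but a larger decoder. We run several key lengths side by side and combine them with the longest first. In the analysis of one length, longer keys act on the past and shorter keys can be enumerated.

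### 1.3 Further Related Work and Models

**Borrowed techniques.** Collapsing a table with one good row is a standard method for independent sources (see, e.g., Rao [21]). Goodman, Li and Zuckerman [14] adapted it to condense block sources, following the condensers of Doron et al. [11]. Their merger also takes the XOR of two extractions with seeds of unequal length. Their output necessarily retains an entropy gap. We remove the gap by refreshing the keys from $H$, and we make the analysis constructive.

The link between extractors and soft decoding is due to Ta-Shma and Zuckerman [26]. Our code is a concatenated Reed–Solomon code, decoded by Sudan's method [24] as in [25]. Kamp et al. [16] treat online samplers with *small memory*, whereas ours may remember everything.

**Delay and coin flipping.** Lenstra and Wesolowski [17] and Boneh et al. [7] use slow functions to protect public randomness. Bentov, Gabizon and Zuckerman [6] show that an attacker who may resample blocks can bias any such beacon. Bonneau et al. [8] proved that fair coin flipping with a dishonest majority implies delay functions.

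Ball, Christ, Dodis and Garg [4] proved the converse: delay functions suffice against all but one corrupted party. Theirs is the closest earlier positive result for bounded depth. We claim neither that feasibility result nor an improvement in its round complexity, and Theorem 9 should be read as a variant of it in a tampering model. Theorems 1–3 differ in having no honest party at all. No block, and no part of a block, is promised to be uniform.

**Negligible error.** Applebaum et al. [1] give a black-box barrier to obtaining negligible error from worst-case circuit lower bounds. Theorem 3 concerns depth-bounded samplers and starts from average-case hardness, so it does not conflict with that barrier.

## 2 Preliminaries

We write $\lg$ for the binary logarithm, $U_u$ for the uniform distribution on $\{0,1\}^u$, and $\Delta$ for statistical distance. The *error* of a $u$-bit random variable is its distance from $U_u$.

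Circuits are non-uniform, have fan-in two and unbounded fan-out, and may use random bits. Size counts gates, inputs and outputs. Depth counts gates on a path, so copying has depth zero. Asymptotic parameters are polynomially bounded and efficiently computable from $\kappa$.

**Definition 1 (Excess).** For a random variable $V$ over $\{0,1\}^u$ with an independent copy $V'$, let
$$\mathrm{exc}(V)=\Pr[V=V']-2^{-u}=\sum_v\big(\Pr[V=v]-2^{-u}\big)^2 .$$

The second expression and Cauchy–Schwarz give
$$\max_v\Pr[V=v]\le 2^{-u}+\sqrt{\mathrm{exc}(V)},\qquad \Delta(V,U_u)\le\tfrac12\sqrt{2^u\,\mathrm{exc}(V)}.\tag{1}$$

**Definition 2 (The hash family).** Parse a key $K\in\{0,1\}^{2b}$ as $(\alpha,\beta)\in \mathrm{GF}(2^b)^2$. View $z\in\{0,1\}^r$ as a polynomial of degree less than $r$ with coefficients in $\{0,1\}$. For $u\le b$, let $\mathsf{Hash}^u_K(z)$ be the first $u$ bits of $\beta\cdot z(\alpha)$.

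The field can be constructed deterministically in time $\mathrm{poly}(b)$ [23]. For fixed $K$ the map is linear over $\mathrm{GF}(2)$, so it has depth $O(\lg r)$. We use the following form of the leftover hash lemma.

**Lemma 1.** *Let $(X,Z)\in\{0,1\}^\ell\times\{0,1\}^u$ be arbitrarily correlated, with $\mathrm H_\infty(X)\ge b\ge u$. For an independent uniform $K\in\{0,1\}^{2b}$,*
$$\mathbb E_K\big[\mathrm{exc}(\mathsf{Hash}^u_K(X)\oplus Z)\big]\le \ell\, 2^{-b}.$$

*Proof.* Let $(X',Z')$ be an independent copy. We have $X(\alpha)=X'(\alpha)$ with probability at most $2^{-b}+(\ell-1)2^{-b}$. Otherwise $\beta(X(\alpha)-X'(\alpha))$ is uniform, and the two outputs collide with probability exactly $2^{-u}$. ∎

The *correlation* of Boolean functions $f,f'$ is $\mathbb E[(-1)^{f+f'}]$ on a uniform input. The next lemma is standard.

**Lemma 2.** *Suppose that a circuit $\Gamma$ computes $(f(x_1),\dots,f(x_r))$ with probability $\gamma>2^{-r}$ on independent uniform inputs. Then some circuit with $O(r)$ more size and $O(\lg (r+1))$ more depth has correlation at least $\gamma-2^{-r}$ with $f$.*

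*Proof.* We have $\gamma=2^{-r}\sum_{I\subseteq[r]}\mathbb E\prod_{i\in I}(-1)^{\Gamma_i+f(x_i)}$. So some nonempty $I$ has expectation at least $\gamma-2^{-r}$. Choose $i\in I$ and fix all other inputs by averaging. Output the XOR of the $\Gamma_j$ for $j\in I$ and of the constants $f(x_j)$ for $j\in I\setminus\{i\}$. ∎

## 3 Online Block Samplers: Definitions and Main Results

**Definition 3 (Online samplers).** An *online sampler* $S$ for $t$ blocks of $\ell$ bits consists of an initial state $\sigma_0$ and randomized circuits $S_1,\dots,S_t$. A *run* computes $(X_i,\sigma_i)\leftarrow S_i(\sigma_{i-1})$ for $i=1,\dots,t$, with fresh coins at each step. The *history* at time $i$ is $(\sigma_0,X_1,\dots,X_i,\sigma_i)$. The size $|S|$ and the depth of $S$ are the sums of those of the $S_i$.

**Definition 4 (Entropy).** A state $\sigma_{i-1}$ is *$k$-deficient* if $\Pr[X_i=x\mid\sigma_{i-1}]>2^{-k}$ for some $x$. Let $\nu_k(S)$ be the probability that one of $\sigma_0,\dots,\sigma_{t-1}$ is $k$-deficient. If $\nu_k(S)=0$, we call $S$ a *$k$-block sampler*.

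When the state is the sequence of past blocks, these are the online samplers of [18, Definition 11]. In that case $\nu_k=0$ is exactly the Chor–Goldreich condition.

We will use the following consequence of repeated conditioning. Fix times $\tau_1<\dots<\tau_r$. Suppose that the history at time $\tau_e$ determines events $G_1,\dots,G_e$ and variables $V_1,\dots,V_{e-1}$. Suppose also that, given any such history satisfying $G_e$, no value of $V_e$ has probability above $\pi$. Then for every $v$,
$$\Pr[G_1\wedge\dots\wedge G_r\wedge (V_1,\dots,V_r)=v]\le\pi^r. \tag{2}$$

*Remark 1 (Low entropy and $p$-tampering).* By (2), grouping the blocks of a $k$-block sampler $r$ at a time gives an $rk$-block sampler, for any real $k>0$. Consider, for example, a $p$-tampering virus acting on a $1$-block sampler that is unknown to the extractor. Together they form a sampler in which no block value has probability above $(1+p)/2$. After grouping, our results apply whenever $1-p\ge1/\mathrm{poly}(\kappa)$ and the combined sampler meets the resource bound.

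### 3.1 Main Results

Throughout, $C$ is a sufficiently large universal constant. In the next theorem the sampler may designate $\lambda$ bits $g$ of its final state as a *guess* for the output. Taking $g=0$ gives a statement about bias.

**Theorem 4 (List decoding from an adversarial block source).** *Let $W$ be a power of four and $\lambda$ an integer with $\max(n,\ell,3060W)\le2^\lambda$. There is a function*
$$\mathsf{Core}:\{0,1\}^n\times(\{0,1\}^\ell)^t\to\{0,1\}^\lambda,\qquad t=O(\lambda+W),$$
*computable in time $2^{O(\lambda)}$, with the following property. Let $2^{-W\lambda}\le\varepsilon\le2^{-\lambda}$ and $k\ge C\lg(1/\varepsilon)$. For every online sampler $S$ of depth $D$ there is a randomized circuit $\mathsf{Dec}$, which takes $\sigma_0$ as input and does not otherwise depend on it, such that:*

1. **(Efficiency)** *$\mathsf{Dec}$ has size at most $|S|\,\varepsilon^{-C}$ and depth at most $D+\lg^C(1/\varepsilon)$. It outputs a list of at most $\varepsilon^{-C}$ strings.*
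2. **(Decoding)** *Each $H$ with $\Delta(\mathsf{Core}(H,\overline X)\oplus g,\,U_\lambda)>\nu_k(S)+\varepsilon$ is in the list with probability at least $1/2$.*

To obtain an extractor, we compute the secret $H$ from the first blocks of the source.

**Theorem 5 (From bias to computing a function).** *Let $h:\{0,1\}^m\to\{0,1\}^{m'}$. Let $W$ be a power of four, let $\mu$ be an integer with $\max(\ell,m,m',3060W)\le2^\mu$, and put $\lambda=15\mu$. There is a function $\mathsf{Ext}^h$ from $\lceil m/\mu\rceil+O(\mu+W)$ blocks to $\lambda$ bits, computable in time $2^{O(\mu)}$ with oracle $h$, with the following property.*

*Let $2^{-W\lambda}\le\varepsilon\le2^{-\lambda}$ and $k\ge C\lg(1/\varepsilon)$. Suppose that $\mathsf{Ext}^h$ has error above $\nu_k(S)+2\varepsilon$ on a sampler $S$ of depth $D$. Then a circuit of size $|S|\,\varepsilon^{-C}$ and depth $D+Cm+\lg^C(1/\varepsilon)$ computes $h$ on at least an $\varepsilon^C$ fraction of its inputs.*

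Both theorems are proved in Section 5.

## 4 Applications

### 4.1 Extractors for Samplers of Bounded Size

We say that *$\mathsf E$ is hard* if some language in $\mathsf{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$ for all large $n$. We use the following published consequence [15,25]. If $\mathsf E$ is hard, then for every $a$ there is a Boolean function $f$ on $O(\log\kappa)$ bits, computable in time $\mathrm{poly}(\kappa)$, whose correlation with every circuit of size $\kappa^a$ is at most $\kappa^{-a}$ for all large $\kappa$.

**Theorem 6.** *Suppose that $\mathsf E$ is hard. For every $c\ge1$ there are $t,k=O(\log\kappa)$ and a polynomial-time function from $t$ blocks of $\kappa$ bits to at least $\lg\kappa$ bits with the following property. For all large $\kappa$, its error on every sampler $S$ of size $\kappa^c$ is at most $\nu_k(S)+\kappa^{-c}$.*

*Proof.* Take $\mu=\lceil\lg\kappa\rceil$ and a constant power of four $W\ge c$. Put $\varepsilon=2^{-15W\mu}$ and $k=C\lg(1/\varepsilon)$. Then $1/\varepsilon$ is bounded by a fixed polynomial, and $2\varepsilon\le\kappa^{-c}$.

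Choose $a$ so that $\kappa^{a-1}\ge\kappa^c\varepsilon^{-C}$ and $2\kappa^{-a}<\varepsilon^C$. Let $h$ apply the corresponding $f$ to $\lceil a\lg\kappa\rceil$ separate inputs. By Lemma 2, circuits of size $\kappa^{a-1}$ compute $h$ with probability at most $2\kappa^{-a}$.

The input length of $h$ is $m=O(\log^2\kappa)$, which is at most $2^\mu$ for large $\kappa$. Theorem 5 now gives the claim, with $\lceil m/\mu\rceil+O(\mu)=O(\log\kappa)$ blocks. ∎

**Corollary 1 (Sources without block structure).** *Suppose that $\mathsf E$ is hard. For every $c$ there are a constant $c'$ and a polynomial-time function with $\lfloor\lg\kappa\rfloor$ output bits whose error is at most $\kappa^{-c}$, for large $\kappa$, on every $X\in\{0,1\}^\kappa$ such that:*

- *$\mathrm H_\infty(X)\ge\kappa-\kappa/(c'\lg\kappa)$, and*
- *each bit of $X$ can be sampled from its conditional distribution, given the preceding bits, by a circuit of size $\kappa^c$.*

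*Proof.* Apply Theorem 6 with exponent $c+3$. Put $d=\kappa/(4t)$ and choose $c'$ so that $\mathrm H_\infty(X)\ge\kappa-d$. Cut $X$ into $t$ consecutive blocks of length at least $\lfloor\kappa/t\rfloor$, pad them with zeros, and let the state be the prefix.

Every prefix of length $j$ has probability at most $2^{d-j}$. Except with probability $2^{-d}$, the sampled prefix of length $j$ has probability at least $2^{-d-j}$. Given such a prefix, the next block has min-entropy at least $\lfloor\kappa/t\rfloor-2d\ge k$. Hence $\nu_k\le t2^{-d}$, which is negligible. ∎

### 4.2 Extractors for Samplers of Bounded Depth

**Definition 5.** A family $h_\kappa:\{0,1\}^{m(\kappa)}\to\{0,1\}^{m'(\kappa)}$, computable in time $\mathrm{poly}(\kappa)$, is *$D$-sequential* if every polynomial-size circuit family of depth at most $D(\kappa)$ computes it on only a negligible fraction of inputs.

**Theorem 7.** *Suppose that $h$ has input length $m$ and is $(D+Cm+\lg^{C+1}\kappa)$-sequential. For every block length $\ell\le \mathrm{poly}(\kappa)$ there is a polynomial-time function from $O(m/\lg\kappa+\lg\kappa)$ blocks to at least $\lg\kappa$ bits with the following property. For every $k=\omega(\log\kappa)$, its error on every polynomial-size sampler $S$ of depth $D$ is at most $\nu_k(S)+\mathrm{negl}(\kappa)$.*

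*Proof.* Use Theorem 5 with $W=\Theta(\log\kappa)$ and a suitable $\mu=\Theta(\log\kappa)$. If the claim fails, then for some constant $c$ the error exceeds $\nu_k(S)+2\kappa^{-c}$ infinitely often. By increasing $c$ we may assume that $\varepsilon=\kappa^{-c}\le2^{-\lambda}$.

For large $\kappa$ we also have $\varepsilon\ge2^{-W\lambda}$, $k\ge C\lg(1/\varepsilon)$ and $\lg^C(1/\varepsilon)\le\lg^{C+1}\kappa$. The circuits given by Theorem 5 contradict the sequentiality of $h$. ∎

For each polynomial size bound, one negligible function serves for all samplers, since we may apply the theorem to the worst sampler for each $\kappa$.

The converse applies the one-rejection-sampling attack of [18], with an approximation in place of the function under attack.

**Theorem 8.** *Let $f:(\{0,1\}^\ell)^t\to\{0,1\}$ be computable in polynomial time. Suppose that $f$ has negligible error on every polynomial-size $(\ell-1)$-block sampler of depth $D$. Then applying $f$ to $\kappa$ separate inputs gives a $(D-O(\log\kappa))$-sequential function.*

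*Proof.* Let $\Gamma$ be a polynomial-size Boolean circuit of depth $D-O(1)$. Put $F=(-1)^f$ and $G=(-1)^\Gamma$. For uniform $\overline X$, let $F_i=\mathbb E[F\mid X_{\le i}]-\mathbb E[F\mid X_{<i}]$, and define $G_i$ in the same way.

Consider the sampler that outputs uniform blocks except at position $i$. There it draws a candidate block and a uniform completion. It keeps the candidate if $G=1$ on the completed input, and otherwise draws a new block. The block $x_i$ then has conditional probability $2^{-\ell}(1+G_i/2)\le2^{1-\ell}$. So this is an $(\ell-1)$-block sampler of depth at most $D$, and it changes the mean of $F$ by $\mathbb E[F_iG_i]/2$.

It follows that $\mathbb E[F]$ and $\max_i|\mathbb E[F_iG_i]|$ are negligible. Therefore so is
$$\mathbb E[FG]=\mathbb E[F]\,\mathbb E[G]+\sum_i\mathbb E[F_iG_i].$$
Lemma 2 completes the proof. ∎

*Proof of Theorem 3.* Theorem 7 shows that (1) implies (2), as unused blocks can be ignored. Conversely, use (2) with parameter $\kappa'=\lfloor\kappa^{1/3}\rfloor$ and exponent $4c$. Theorem 8, applied to the first output bit, gives a $\kappa^c$-sequential function on $\kappa'^3\le\kappa$ bits. ∎

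**Longer outputs.** The next proposition applies to both Theorem 6 and Theorem 7.

**Proposition 1.** *Suppose that $\mathsf{Ext}$ has error at most $\nu_k+\delta$ on every sampler within given size and depth bounds. Apply it to $r$ consecutive stretches of blocks from a sampler $S$ within the same bounds. The concatenated output has error at most $r(\nu_k(S)+\delta)$.*

*Proof.* Given the history before a stretch, that stretch is produced by a sampler within the bounds. Averaged over histories, its output has error at most $\nu_k(S)+\delta$. The history determines all earlier outputs, so a hybrid argument applies. ∎

The initial state is arbitrary and may contain secret keys and plaintexts. Thus, under the hypotheses of Theorem 7 and with $\nu_k$ negligible, any polynomial-time algorithm run on the extracted coins has an output distribution negligibly close to its output on uniform coins.

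### 4.3 Attackers That Choose Where to Tamper

Consider a game played in rounds. In each round, $N$ independent uniform $m$-bit messages are drawn. A stateful attacker sees all of them, leaves at least one of its choice unchanged, and rewrites the others.

**Theorem 9.** *Suppose that $h$ has input length $m$ and is $(D+\lg^{C+1}\kappa)$-sequential. For every $N\le\mathrm{poly}(\kappa)$ there is a polynomial-time function of $t=O(\log\kappa)$ rounds of delivered messages, with at least one output bit, that has negligible error against every polynomial-size attacker of total depth $D$.*

*Proof.* Treat each round as a block. A fixed block can be delivered only if one of its $N$ messages was drawn honestly, so the game is an $(m-\lg N)$-block sampler. A constant circuit computes $h$ with probability at least $2^{-m}$. Hence $m-\lg N=\omega(\log\kappa)$.

Let $w_1,\dots,w_N$ be the messages delivered in the first round, and put $H=(h(w_1),\dots,h(w_N))$. Output $\mathsf{Core}(H,\cdot)$ on the remaining rounds, with $\lambda,W=\Theta(\log\kappa)$.

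Suppose that the error exceeds $2\varepsilon$ infinitely often, where $\varepsilon=\kappa^{-c}\le2^{-\lambda}$. With probability above $\varepsilon$, the error conditioned on the first round exceeds $\varepsilon$. For some $j$, with probability above $\varepsilon/N$ this happens and message $j$ is unchanged.

Given $w$, play the first round with $w$ as the $j$th honest message. Run $\mathsf{Dec}$ on the resulting state, and output the $j$th component of a random element of its list. This computes $h(w)$ with probability at least $\varepsilon^{C+1}/(2N)$. The circuit has polynomial size and depth $D+O(\lg^C\kappa)$, a contradiction. ∎

An online attacker that replaces fewer than $N$ of the $tN$ messages leaves one unchanged in every round. This gives the budget stated in the introduction.

## 5 The Construction and Its Analysis

### 5.1 Public Keys

Call $J\in\{0,1\}^{14\lambda}$ *flat* at a state if the next block $X$ satisfies $\mathrm{exc}(\mathsf{Hash}^\lambda_J(X))\le2^{-4\lambda}$. By (1), every hash value then has probability at most $2^{-\lambda}(1+2^{-\lambda})$.

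**Lemma 3.** *Let $\ell\le2^\lambda$. Any collection of at most $2^\lambda$ states, none of which is $7\lambda$-deficient, has a common flat key.*

*Proof.* By Lemma 1 and Markov's inequality, the fraction of keys that are not flat at a given state is at most $2^{4\lambda}\cdot\ell\,2^{-7\lambda}\le2^{-2\lambda}$. Take a union bound. ∎

### 5.2 Recovering the Secret from Sets of Keys

In this subsection, $s\ge104$ is an integer with $128n\le2^s$, and $\eta=2^{-s}$. For a *seed* $y\in\{0,1\}^{102s}$, define
$$\mathsf{key}(H,y)=\mathsf{Hash}^{42s}_y(H)\in\{0,1\}^{42s}.$$

**Lemma 4 (List recovery in low depth).** *There is a circuit of size $2^{O(s)}$ and depth $s^{O(1)}$ with the following behavior. Its input is the table of a set $\mathcal P\subseteq\{0,1\}^{102s}\times\{0,1\}^{42s}$ of density at most $\eta^2/4$. Its output is a list containing every $H\in\{0,1\}^n$ with*
$$\Pr_y[(y,\mathsf{key}(H,y))\in\mathcal P]\ge\eta^2.$$

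*Proof.* Put $\rho=\eta^2$, $u=42s$ and $q=2^{51s}$. Write $y=(\alpha,\beta)\in\mathrm{GF}(q)^2$, and let $[v]$ denote the first $u$ bits of $v$. Field operations are done by table lookup, in size $q^{O(1)}$ and depth $O(s)$. Fix an $H$ as in the statement.

*Short lists for $H(\alpha)$.* Let $\mathcal P_\alpha=\{(\beta,K):((\alpha,\beta),K)\in\mathcal P\}$, and let $d(\alpha)$ be its density. The circuit computes the sets
$$L_\alpha=\Big\{v\in\mathrm{GF}(q):\ \Pr_\beta\big[(\beta,[\beta v])\in\mathcal P_\alpha\big]>d(\alpha)+\rho/4\Big\}.$$
Suppose that $L_\alpha$ is nonempty, and let $V$ be uniform on it. Then $(\beta,[\beta V])$ is more than $\rho/4$ from uniform. As in Lemma 1, $\mathbb E_\beta\,\mathrm{exc}([\beta V])\le1/|L_\alpha|$. So (1) bounds the same distance by $\frac12\sqrt{2^u/|L_\alpha|}$, and therefore $|L_\alpha|<4\cdot2^u/\rho^2$.

By the hypothesis on $H$,
$$\rho\le\mathbb E_\alpha[d(\alpha)]+\rho/4+\Pr_\alpha[H(\alpha)\in L_\alpha].$$
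Thus $H(\alpha)\in L_\alpha$ for at least $\rho q/2$ values of $\alpha$.

*Interpolation.* Put $d'=32\cdot2^u/\rho^3$. Find a nonzero polynomial $Q(\xi,\zeta)$, with $\deg_\xi Q<\rho q/4$ and $\deg_\zeta Q<d'$, that vanishes at all $(\alpha,v)$ with $v\in L_\alpha$. It exists because there are $8q2^u/\rho^2$ coefficients and fewer than $4q2^u/\rho^2$ constraints. A nonzero solution of a homogeneous linear system over a field can be found in polynomial size and polylogarithmic depth [9,19].

Since $128n\,2^u/\rho^4\le q$, we have $nd'\le\rho q/4$. So $Q(\xi,H(\xi))$ has degree less than $\rho q/2$ and at least that many roots. It is therefore zero.

*Making the root simple.* Starting from $Q_0=Q$, define nonzero polynomials $Q_i$ as follows. Let $R=\partial_\zeta Q_i$ if this polynomial is nonzero, and let $R=Q_i$ otherwise. In characteristic two, $R$ contains only even powers of $\zeta$. Separate the even and odd powers of $\xi$ and take square roots of the coefficients, to write
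$$R=R_0^2+\xi R_1^2.$$
Let $Q_{i+1}$ be the first nonzero polynomial among $R_0,R_1$. Its $\zeta$-degree is at most half that of $Q_i$, and its $\xi$-degree is no larger.

Suppose that $Q_i(\xi,H)=\partial_\zeta Q_i(\xi,H)=0$. Then $R_0(\xi,H)^2=\xi R_1(\xi,H)^2$. The two sides would have degrees of different parity, so both vanish, and $Q_{i+1}(\xi,H)=0$. A nonzero polynomial of $\zeta$-degree zero has no root. Hence some $i\le\lg d'$ satisfies
$$Q_i(\xi,H)=0,\qquad \partial_\zeta Q_i(\xi,H)\ne0.$$

*Lifting.* The polynomial $\partial_\zeta Q_i(\xi,H(\xi))$ has degree less than $q$, so it is nonzero at some $\alpha_0$. Start from the constant $Z=H(\alpha_0)$ and iterate
$$Z\leftarrow Z-Q_i(\xi,Z)/\partial_\zeta Q_i(\xi,Z)\pmod{(\xi-\alpha_0)^n}.$$
This is Newton iteration at a simple root. Each step doubles the precision, so $Z=H$ after $\lceil\lg n\rceil$ steps. A step consists of polynomial arithmetic and one power-series inversion, in depth $s^{O(1)}$. The circuit tries all values of $i$, $\alpha_0$ and $H(\alpha_0)$ in parallel. ∎

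**Definition 6 (Exposure).** Let $Y$ be a random seed, jointly distributed with a random set of keys $\mathcal B\subseteq\{0,1\}^{42s}$. The pair $(Y,\mathcal B)$ *exposes* $H$ if at least an $\eta^2$ fraction of the seeds $y$ satisfy
$$\Pr[Y=y\wedge\mathsf{key}(H,y)\in\mathcal B]\ge\tfrac{\eta}{2}\,2^{-102s}.$$

**Lemma 5.**

1. *Suppose that $(Y,\mathcal B)$ does not expose $H$. Let $G$ be an event with $\Pr[G\wedge Y=y]\le2^{103-102s}$ for all $y$. Then $\Pr[G\wedge\mathsf{key}(H,Y)\in\mathcal B]\le\eta$.*
2. *Let $\widehat{\mathcal B}$ be a random set that always has density at most $\eta^3/32$ and that, given $(Y,\mathcal B)$, contains $\mathcal B$ with probability at least $1/2$. From $2^{O(s)}$ independent samples of $(Y,\widehat{\mathcal B})$, a circuit of size $2^{O(s)}$ and depth $s^{O(1)}$ lists every exposed $H$ with probability at least $9/10$.*

*Proof.* For Part 1, sum over $y$. The seeds that meet the threshold of Definition 6 contribute at most $\eta^22^{103}\le\eta/2$. The remaining seeds contribute at most $\eta/2$.

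For Part 2, let $\mathcal P$ contain $(y,K)$ if the event "$Y=y$ and $K\in\widehat{\mathcal B}$" has empirical frequency at least $\frac\eta82^{-102s}$. These frequencies sum to at most $\frac{\eta^3}{32}2^{42s}$, so $\mathcal P$ has density at most $\eta^2/4$.

By the Chernoff and union bounds, with probability at least $9/10$ the set $\mathcal P$ includes every pair whose event has probability at least $\frac\eta42^{-102s}$. For an exposed $H$, it then includes $(y,\mathsf{key}(H,y))$ for an $\eta^2$ fraction of $y$. Apply Lemma 4. ∎

### 5.3 The Function

**Construction 1.** The *scales* are the integers $s=30\lambda\cdot4^i$ with $1\le4^i\le W$. Divide the blocks into consecutive stages:

- stage $0$, with $3060W$ blocks;
- stages $1,\dots,14\lambda$, with $204$ blocks each;
- a closing stage, with one block $x^{(s)}$ for each scale, in *decreasing* order of $s$.

For each scale $s$, build a complete binary tree whose leaves are indexed by $J\in\{0,1\}^{14\lambda}$. All scales read the same blocks in stages $0,\dots,14\lambda$. Every node $v$ receives a seed $y_v\in\{0,1\}^{102s}$ and the key $K_v=\mathsf{key}(H,y_v)$. The seeds are defined as follows.

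1. The seed of leaf $J$ is the concatenation of $\mathsf{Hash}^\lambda_J(x)$ over the first $102s/\lambda$ blocks $x$ of stage $0$.
2. Let $v$ have height $j\ge1$. Let $A$ be the key of its left child, and let $B$ be the first $14s$ bits of the key of its right child. Write the blocks of stage $j$ as $x_1,x_1',\dots,x_{102},x_{102}'$. Then $y_v$ is the concatenation of
$$\mathsf{Hash}^s_A(x_e)\oplus\mathsf{Hash}^s_B(x'_e),\qquad e=1,\dots,102.$$

Let $K^{(s)}$ be the key at the root of the tree of scale $s$. The output is
$$\mathsf{Core}(H,\overline x)=\bigoplus_s\mathsf{Hash}^\lambda_{K^{(s)}}\big(x^{(s)}\big).$$

The number of blocks is $O(\lambda+W)$, and the running time is $2^{O(\lambda)}$.

### 5.4 Proving Theorem 4

Let $s$ be the smallest scale with $s\ge30\lg(1/\varepsilon)$. Then $s\le120\lg(1/\varepsilon)$, so $k\ge21s$ provided that $C\ge2520$. Put $\eta=2^{-s}$. Since $\lambda\ge12$ and $s\ge30\lambda$, the hypotheses of Section 5.2 hold. Below, "deficient" means $k$-deficient, and "node" means a node of the tree of scale $s$.

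**Tests.** We attach tests to certain blocks. A key $K\in\{0,1\}^{42s}$ *fails* a test if one of the variables listed for it has excess above $\eta^2$, conditioned on the state just before that block. Otherwise $K$ *passes*.

- The *left test* at a block $X_e$ lists $\mathsf{Hash}^s_K(X_e)\oplus\mathsf{Hash}^s_B(X_e')$ for all $B\in\{0,1\}^{14s}$.
- The *right test* at a block $X'_e$ lists $\mathsf{Hash}^s_{K'}(X'_e)$, where $K'$ is the first $14s$ bits of $K$.
- The *closing test* at $X^{(s)}$ lists, for all choices of keys $z_{s'}\in\{0,1\}^{42s'}$ for the scales $s'<s$,
$$\mathsf{Hash}^\lambda_K(X^{(s)})\oplus g\oplus\bigoplus_{s'<s}\mathsf{Hash}^\lambda_{z_{s'}}(X^{(s')}).$$

These tests depend on the sampler and its state. They do not depend on $H$.

**Claim 1.** *At a state that is not deficient, at most an $\eta^4$ fraction of the keys have a listed variable of excess above $\eta^2/2$.*

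*Proof.* We have $\sum_{s'<s}42s'\le14s$. So a left or closing test lists at most $2^{14s}$ variables per key. Lemma 1 with $b=21s$, Markov's inequality and a union bound give the fraction
$$2^{14s}\cdot2\eta^{-2}\cdot\ell\,2^{-21s}=2\ell\,2^{-5s}\le\eta^4.$$
For a right test, Lemma 1 with $b=7s$ gives the same bound. ∎

For $0\le j<14\lambda$, let $\mathcal B_j$ be the set of keys that fail some test of stage $j+1$, at the state that the run actually reaches there. Tests at deficient states are ignored in this definition. Define $\mathcal B_{14\lambda}$ in the same way from the closing test.

**Claim 2.** *Given a run, $2^{O(s)}$ further continuations suffice to compute a set $\widehat{\mathcal B}_j$ that always has density at most $\eta^3/32$ and that contains $\mathcal B_j$ with probability at least $1/2$.*

*Proof.* For each of the at most $204$ relevant tests, run $2^{O(s)}$ independent pairs of continuations from its state. Use them to estimate the collision probability of every listed variable, for every key. By the Hoeffding and union bounds, all estimates are within $\eta^2/4$ with probability at least $1/2$.

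For each test, select the keys with some estimated excess above $3\eta^2/4$. If this selects more than an $\eta^4$ fraction, select none for that test. Let $\widehat{\mathcal B}_j$ be the union of the selections. Its density is at most $204\eta^4\le\eta^3/32$.

Suppose that the estimates are accurate. By Claim 1, no selection at a non-deficient state is discarded, and each such selection includes all failing keys. ∎

**The decoder.** The seed of a node of height $j$ is $\Phi(\text{blocks of stage }j)$, where the map $\Phi$ is specified by $J$ or by $(A,B)$. There are at most $2^{56s}$ such maps for each $j$. A map $\Phi$ and a state at the start of stage $j$ together define a distribution on pairs $(Y,\mathcal B_j)$: continue the run, and let $Y$ be the value of $\Phi$. This distribution does not depend on $H$.

Call a run *revealing* if, for some $j$ and some $\Phi$, the pair defined by $\Phi$ and the run's state at the start of stage $j$ exposes $H$.

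The circuit $\mathsf{Dec}$ samples $\lceil10/\varepsilon\rceil$ runs. For each run, each $j$ and each $\Phi$, it applies Lemma 5(2), using Claim 2 to produce the samples. It outputs the union of the lists. If a run is revealing with probability at least $\varepsilon/2$, then $H$ is listed with probability at least $(1-\mathrm e^{-5})\cdot\frac9{10}>\frac12$.

The calls to the sampler form a tree of size $2^{O(s)}$ whose shape is fixed in advance. Along any path of this tree, each $S_i$ is used at most once. All other computation can be done after these calls, in size $2^{O(s)}$ and depth $s^{O(1)}$. This proves the efficiency part of the theorem.

It remains to show that large error makes revealing runs likely.

**Sound nodes.** Call leaf $J$ *sound* if $J$ is flat at the state before each block of stage $0$. Call a node of height $j\ge1$ *sound* if at least one of the following holds:

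- its left child's key passes all left tests of stage $j$;
- its right child's key passes all right tests of stage $j$.

**Claim 3.** *Let $v$ have height $j$. Given any history at the start of stage $j$, every $y$ satisfies*
$$\Pr[v\text{ is sound}\wedge y_v=y]\le2^{103-102s}.$$

*Proof.* For a leaf, apply (2) to its $r=102s/\lambda\le2^\lambda$ pieces. The resulting bound is $2^{-\lambda r}(1+2^{-\lambda})^r\le3\cdot2^{-102s}$.

For an internal node, the history fixes $A$ and $B$. If $A$ passes the left test at $X_e$, then (1) shows that each value of the $e$th piece has probability at most $2^{-s}+\eta=2^{1-s}$, given the history before $X_e$. By (2), the first way of being sound contributes at most $2^{102-102s}$.

For the second way, condition on the history before $X'_e$. This fixes $\mathsf{Hash}^s_A(X_e)$. If the right test is passed, each value of the piece again has probability at most $2^{1-s}$, and (2) gives the same contribution. ∎

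Call a node $v$ of height $j$ *faulty* if it is sound and $K_v\in\mathcal B_j$.

**Claim 4.** *The probability that the run is not revealing and has a faulty node is at most $2^{-s/2}$.*

*Proof.* Fix $v$ of height $j$, and condition on the history at the start of stage $j$. This determines the map $\Phi$ used by $v$, and hence whether the corresponding pair exposes $H$. If it does, the run is revealing. If it does not, Claim 3 and Lemma 5(1) show that $v$ is faulty with probability at most $\eta$. There are fewer than $2^{14\lambda+1}\le2^{s/2}$ nodes, so a union bound proves the claim. ∎

**Claim 5.** *If a run has no deficient state and no faulty node, then $K^{(s)}$ passes the closing test.*

*Proof.* By Lemma 3, some leaf is sound. Let $v$ be a sound node of height $j<14\lambda$. Since $v$ is not faulty, $K_v\notin\mathcal B_j$. No state is deficient, so $K_v$ passes all left and right tests of stage $j+1$. The parent of $v$ is therefore sound. By induction the root is sound, and so its key lies outside $\mathcal B_{14\lambda}$. ∎

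**Completing the proof.** By Claims 4 and 5, the key $K^{(s)}$ fails the closing test with probability at most
$$\nu_k(S)+\Pr[\text{revealing}]+2^{-s/2}.$$
The history just before $X^{(s)}$ determines whether it fails. This history also determines the root keys of all scales, and the contributions of all larger scales to the output.

Fix such a history on which $K^{(s)}$ passes. Then $\mathsf{Core}(H,\overline X)\oplus g$ is a constant XORed with one of the variables listed by the closing test. Its excess is at most $\eta^2$, so by (1) its error is at most $2^{\lambda/2}\eta\le2^{-s/2}$. Averaging over histories gives
$$\Delta(\mathsf{Core}(H,\overline X)\oplus g,\,U_\lambda)\le\nu_k(S)+\Pr[\text{revealing}]+2\cdot2^{-s/2}.$$
The last term is at most $2\varepsilon^{15}\le\varepsilon/2$. If the left side exceeds $\nu_k(S)+\varepsilon$, then a run is revealing with probability at least $\varepsilon/2$, as the decoder requires. ∎

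### 5.5 Proving Theorem 5

**Construction 2.** Let $M=\lceil m/\mu\rceil$. For each $J\in\{0,1\}^{14\mu}$, let $w_J$ be the first $m$ bits of
$$\big(\mathsf{Hash}^\mu_J(x_1),\dots,\mathsf{Hash}^\mu_J(x_M)\big).$$
Put $H=(h(w_J))_J$, which has length $2^{14\mu}m'\le2^\lambda$. Define
$$\mathsf{Ext}^h(\overline x)=\mathsf{Core}(H,x_{M+1},x_{M+2},\dots).$$

*Proof of Theorem 5.* Given a history at time $M$, let $S'$ be the sampler that continues from $\sigma_M$. Call the history *useful* if none of $\sigma_0,\dots,\sigma_{M-1}$ is $k$-deficient and the conditional error of the output exceeds $\nu_k(S')+\varepsilon$.

By convexity, the overall error is at most $\nu_k(S)+\varepsilon+\Pr[\text{useful}]$. Hence $\Pr[\text{useful}]>\varepsilon$. By Lemma 3 with parameter $\mu$, there is a fixed $J$ such that
$$\Pr[\text{useful, and }J\text{ is flat at }\sigma_0,\dots,\sigma_{M-1}]\ge\varepsilon\,2^{-14\mu}.\tag{3}$$

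*Planting the input.* Given a uniform $w\in\{0,1\}^m$, append random bits and cut the result into $v_1,\dots,v_M\in\{0,1\}^\mu$. At step $i$, run $T=2^{2\mu}$ copies of $S_i(\sigma_{i-1})$ in parallel. Keep the first outcome $(x_i,\sigma_i)$ with $\mathsf{Hash}^\mu_J(x_i)=v_i$, and abort if there is none. If the procedure does not abort, then $w_J=w$.

Consider a particular outcome at step $i$, and suppose that its hash value has probability $\pi>0$ in the real sampler. The value $v_i$ is uniform and independent of the past. So the simulation produces this outcome with its real probability multiplied by
$$2^{-\mu}\cdot\frac{1-(1-\pi)^T}{\pi}.$$
This factor is decreasing in $\pi$. If $J$ is flat at $\sigma_{i-1}$, then $\pi\le\pi^*=2^{-\mu}(1+2^{-\mu})$. Since $(1-\pi^*)^T\le2^{-\mu}$, the factor is at least
$$\frac{1-2^{-\mu}}{1+2^{-\mu}}\ge1-2^{1-\mu}.$$
Over $M\le2^\mu$ steps, the product of these factors is at least $1/16$. The simulation therefore reaches the event in (3) with probability at least $\varepsilon2^{-14\mu}/16$.

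*Decoding.* Run the decoder of Theorem 4 on $\sigma_M$. Choose a random element of its list and output the component indexed by $J$. On a useful history, the list contains $H$ with probability at least $1/2$, and the component of $H$ indexed by $J$ is $h(w)$. As $2^{-15\mu}\ge\varepsilon$, the success probability is $\varepsilon^{O(1)}$.

The size is $|S|\,\varepsilon^{-O(1)}$. Hashing and selecting add depth $O(\mu)$ at each of the first $M$ steps, for a total of $O(m+\mu)$. Fixing the coins by averaging, and enlarging $C$ if necessary, completes the proof. ∎

## 6 Open Questions

**Fewer blocks.** The logarithmic number of blocks in Theorem 6 comes mainly from the height of the tree. Do constantly many blocks suffice under the same assumption? With one block, this would give extractors for general samplable distributions from the assumption of [15].

**Arbitrary placement of entropy.** Corollary 1 and the budget in Section 4.3 allow the attacker to remove a $1/O(\log\kappa)$ fraction of the entropy. We do not know how to allow a constant fraction, because the attacker could then empty whole stages of the construction.

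**Negligible error for bounded size.** Our decoder has size $\mathrm{poly}(1/\varepsilon)$. This is harmless when only depth is restricted, but it limits Theorem 6 to inverse-polynomial error. Can a function that circuits of a fixed polynomial size predict with only negligible advantage be turned into a negligible-error extractor for online samplers of bounded size?
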